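# Universal Observables for Inverse Limits under Changes of Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

The coordinates in which a system is recorded are set by the measuring device, so a universal reconstruction method should work in all of them. Manjunath and de Clercq showed that one finite set of observables, generated by a driven system, embeds the inverse limit of every homeomorphism of an input cube. Here we determine how far invertibility can be relaxed. Let $T$ be a surjection of a subset of a connected manifold of dimension at least two. Some finite set of continuous observables is injective on the inverse limit of every smooth conjugate of $T$ if and only if the points with several preimages have forward orbits of bounded finite size. Consequently, for maps such as the zero-padded full logistic map, every finite-dimensional driven system with the unique solution property fails to give a causal embedding in some smooth coordinates, however many delays are used. Scalar data behave differently: we construct $12\ell^2+18\ell+13$ continuous observables that are injective on the inverse limit of every interval map with at most $\ell$ strictly monotone branches. The observables in our positive results are not claimed to come from a driven system.

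**Keywords** Causal Embedding, Inverse Limits, Koopman Operator, Dimension Theory, Piecewise Monotone Maps.

## Introduction

Since the work of Takens [1], much of the appeal of state-space reconstruction has come from the fact that the same recipe serves for different systems. For a non-invertible map the present does not determine the past, and the natural object to reconstruct is the space of all backward orbits, called the inverse limit. The delay embedding theorems for endomorphisms (e.g., [2, 3]) recover the present state from a finite window of data, but they do not recover its infinite past.

Manjunath and de Clercq [4] proposed to use the states of a driven system, which depend on the whole past, as observables on the inverse limit. They call these observables universal because they are chosen before the map that produces the data. They obtain an embedding for every homeomorphism and a factor map for other surjections, and they note that their logistic and Pomeau–Manneville examples might give only a factor. With infinitely many delayed states, all input sequences can be embedded [5]. Subsequent work on reservoir embeddings and on this forecasting scheme (e.g., [6, 7]) assumes that the underlying system is invertible.

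For one known map there is no obstruction. The inverse limit of a continuous map of a compact $d$-dimensional metric space has dimension at most $d$, so it embeds in $\mathbb R^{2d+1}$ (e.g., [8]). Inverse limits of interval maps are even planar attractors [9], and this can be arranged continuously in families [10]. These embeddings, however, are built from the map.

We ask for a weak form of universality: the dynamics is fixed and known, and only the coordinates are unknown. In dimension at least two we characterize the maps for which finitely many observables meet this requirement. Apart from invertible maps, they are those whose orbits merge only at uniformly preperiodic points. The lower bound holds for all continuous observables, with no assumption of smoothness or of a contraction rate. In dimension one we show that a finite universal set exists for all maps with a given number of strictly monotone branches.

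## Causal Embedding and Changes of Coordinates

A dynamical system in a space $M$ is a pair $(A,T)$, where $A\subset M$ and $T:A\to A$ is surjective. Continuity is assumed only when stated. We list the most recent entry of a sequence first, so the inverse limit is
$$\hat A_T=\{\mathbf u=(u_1,u_2,\ldots)\in A^{\mathbb N}:Tu_{k+1}=u_k\}.$$
Its elements are *histories*, and $\hat T\mathbf u=(Tu_1,u_1,u_2,\ldots)$ is a bijection of $\hat A_T$. If two distinct histories have the same first entry, there is an $s\ge1$ such that $u_k=u'_k$ for $k\le s$ and $u_k\ne u'_k$ for all $k>s$. We say that they *merge at $s$*.

A finite set of observables is a map $H:M^{\mathbb N}\to\mathbb R^N$ that is continuous in the product topology. It *separates* $(A,T)$ if it is injective on $\hat A_T$. When $A$ is compact and $T$ is continuous, this means that $H$ embeds $\hat A_T$.

Let $M$ be a connected smooth manifold without boundary. A diffeomorphism $\phi$ of $M$ turns $(A,T)$ into the system $T_\phi=\phi T\phi^{-1}$ on $\phi(A)$. Define
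$$L(T)=\sup\big\{\#\{z,Tz,T^2z,\ldots\}:\ z\text{ has at least two preimages}\big\},$$
with $L(T)=0$ if $T$ is injective. Clearly $L(T_\phi)=L(T)$. Proofs of all results are in the Supporting Information below.

**Theorem 1.** *Let $\dim M\ge2$.*

*(a) For every continuous $H:M^{\mathbb N}\to\mathbb R^N$ there is a finite $L_H$ with the following property. If $L(T)>L_H$, then for some compactly supported smooth diffeomorphism $\phi$, the map $H$ identifies two distinct histories of $T_\phi$ with the same first entry.*

*(b) If $M$ embeds in $\mathbb R^D$, then for every finite $L$ there is a set of $3D+1$ observables that separates every system with $L(T)\le L$.*

*Thus some finite set of observables separates all smooth conjugates of $T$ if and only if $L(T)<\infty$.*

A single pair of points that merge onto an infinite orbit gives $L(T)=\infty$. This happens for every non-injective map without periodic points and for every non-invertible surjective endomorphism of a torus. It also happens for the full logistic map and the Pomeau–Manneville maps, which are placed in a higher-dimensional input space in [4] by padding with zeroes.

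We next recall the construction in [4]. A driven system is a continuous map $g:U\times X\to X$, where $U$ and $X$ are compact metric spaces. It has the unique solution property (USP) if each bi-infinite input admits exactly one bi-infinite sequence of states. The current state is then a continuous function $h:U^{\mathbb N}\to X$ of past inputs, and $h(v,u_1,u_2,\ldots)=g(v,h(\mathbf u))$ [5]. Let $r$ delete the first entry of a sequence, and put $H_m=(h\circ r^{m-1},\ldots,h\circ r,h)$. The system $g$ *causally embeds* $(A,T)$ if $H_2$ embeds $\hat A_T$. It is SI-invertible if every $g(\cdot,x)$ is injective. In that case $G_T\circ H_2=H_2\circ\hat T$ defines a map $G_T$ on $H_2(\hat A_T)$.

**Corollary.** *Let $g$ have the USP and a finite-dimensional state space. Suppose that $U$ contains $M$ with $\dim M\ge2$, for instance as the interior of a cube. Let $T$ be a continuous surjection of a compact set $A\subset M$ with $L(T)=\infty$. Then there is a smooth diffeomorphism $\phi$ of $M$ such that no $H_m$ separates $T_\phi$.*

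*If $g$ is also SI-invertible, then $G_{T_\phi}$ is not injective, so it is not conjugate to $\hat T_\phi$ by any map. On continuous functions, the spectrum of its Koopman operator is the closed unit disc, while that of $\hat T_\phi$ lies in the unit circle.*

## Universal Observables from Scalar Data

A system $(A,T)$ in $[0,1]$ has *at most $\ell$ branches* if $[0,1]$ can be partitioned into at most $\ell$ intervals such that $T$ is strictly monotone on the part of $A$ in each of them.

**Theorem 2.** *For every $\ell\ge1$ there is a continuous map $H:[0,1]^{\mathbb N}\to\mathbb R^{12\ell^2+18\ell+13}$ that separates every system with at most $\ell$ branches.*

The observables do not depend on the positions or orientations of the branches, and no continuity or bound on slopes is needed. In particular, 97 observables embed the inverse limit of the full logistic map under every homeomorphic change of coordinates of the interval. Once that interval is placed in the plane, Theorem 1 shows that no finite number suffices for all smooth changes of coordinates.

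## Methods

Theorem 1(a) follows from a statement that involves no dynamics. We write $\phi\mathbf w=(\phi(w_1),\phi(w_2),\ldots)$.

**Proposition.** *Let $\dim M\ge2$ and let $H:M^{\mathbb N}\to\mathbb R^N$ be continuous. There are integers $1\le s<n$ with the following property. Suppose that $\mathbf w,\mathbf w'\in M^{\mathbb N}$ agree in their first $s$ entries and that $w_1,\ldots,w_n,w'_{s+1},\ldots,w'_n$ are distinct. Then $H(\phi\mathbf w)=H(\phi\mathbf w')$ for some compactly supported smooth diffeomorphism $\phi$.*

The Borsuk–Ulam theorem gives many pairs that $H$ identifies, but these need not be histories of one map, because two histories that differ at one index differ at all later indices. To find suitable pairs we minimize a cohomological codimension over fibres. Walsh [11] related the homological codimension of fibres to the dimension of the image, and cohomology graded by codimension goes back to Gęba and Granas [12]. We prove the version we need. A second difficulty is that moving finitely many entries by a diffeomorphism may also move infinitely many others. A Baire category argument and a coincidence argument deal with this.

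For Theorem 2, the signs of $u'_k-u_k$ for nearby histories follow products of branch orientations, as in kneading theory [13]. The orientations can be inferred from the order of the data with boundedly many errors. We use this to build a series in which the main terms of $H(\mathbf u')-H(\mathbf u)$ all lie in one open half-space.

## Discussion

In dimension at least two, Theorem 1 identifies the largest possible extension of the causal embedding theorem of [4] to a smooth conjugacy class, even when arbitrary continuous observables are allowed. The failure concerns reconstruction of the past. The next input can still be forecast exactly, since SI-invertibility recovers the present input. The diffeomorphism in Theorem 1(a) depends on the observables, and we make no claim about generic coordinates or almost every history.

We have not shown that the observables in Theorems 1(b) and 2 can be generated by finite-dimensional driven systems. Nor do we claim that their numbers are optimal.

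## Supporting Information

### Fibres of maps on the Hilbert cube

Let $Q=[0,1]^{\mathbb N}$, with coordinates $p_k$. All subsets of $Q$ below are locally closed. We write $\check H_c^*$ for Čech cohomology with compact supports and coefficients in $\mathbb F_2$. For a compact pair, $\check H_c^*(C\setminus B)=\check H^*(C,B)$. We use these standard facts [14]:

- the exact sequence of a closed subset and its complement, and the Mayer–Vietoris sequence of two closed subsets;
- homotopy invariance and the Künneth formula for compact pairs;
- vanishing in degrees above $j$ for compact pairs in $\mathbb R^j$;
- continuity under inverse limits of compact pairs.

Continuity covers decreasing intersections of closed subsets. It also shows that every class is the extension by zero of a class on an open subset with compact closure.

Define
$$e_k:\check H_c^i(W)\to\check H_c^{i+1}(W\cap\{0<p_k<1\})$$
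by taking the cross product with the generator of $\check H_c^1((0,1))$ and restricting to the graph of $p_k$, which is closed in $W\times(0,1)$. These operators commute with restrictions, extensions by zero and connecting maps. Put $W_n=W\cap\{0<p_k<1\text{ for }k\le n\}$ and
$$\mathcal H^m(W)=\varinjlim_n\check H_c^{n-m}(W_n),$$
with bonding maps $e_{n+1}$. Exactness, and continuity under decreasing intersections, pass to this limit. The *codimension* of $Z\subset Q$ is
$$c(Z)=\inf\{m:\mathcal H^m(W)\ne0\text{ for some }W\subset Z\},$$
with $\inf\emptyset=\infty$. Passing to a subset cannot decrease it.

For compact $F$ and $K>n$, let $\xi_{n,K}(F)=e_K\cdots e_{n+1}1$. This is the pullback, by $(p_{n+1},\ldots,p_K)$, of the top class of the cube relative to its boundary. Call $F$ *$n$-essential* if $\xi_{n,K}(F)\neq0$ for every $K>n$. Compact supersets of $n$-essential sets are $n$-essential. We also have the following criterion.

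**(E)** If $V$ is open in a compact set $F$, and $\alpha\in\check H_c^*(V)$ satisfies $e_K\cdots e_{n+1}\alpha\ne0$ for all $K>n$, then $F$ is $n$-essential.

Indeed, $e_K\cdots e_{n+1}\alpha$ is the cup product of $\alpha$ and $\xi_{n,K}(F)$.

**Lemma 1.**

*(i) $c(Q)=0$. If $s\ge0$ and $p_1,\ldots,p_s$ are constant on $Z$, then $c(Z)\ge s$.*

*(ii) If $C$ is closed in $Z$, then $c(Z)=\min\{c(C),c(Z\setminus C)\}$. Hence, if $Z$ is a finite union of relatively closed sets, or of relatively open sets, one of them has codimension $c(Z)$.*

*(iii) If $Z$ is compact and $c(Z)<\infty$, every continuous $f:Z\to\mathbb R$ has a fibre of codimension at most $c(Z)+1$.*

*(iv) If $c(Z)<\infty$, then $Z_n$ contains a compact $n$-essential set for every large $n$.*

*(v) Let $R$ denote any box $\{p_k\in J_k\text{ for }n_0<k\le n\}$, where the $J_k\subset[0,1]$ are nondegenerate closed intervals. If $F$ is $n_0$-essential, then $F\cap R$ is $n$-essential. If $c(Z)<\infty$ and $n_0$ is large enough, depending only on $Z$, then $c(Z\cap R)=c(Z)$.*

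*Proof.* (i) The classes $e_n\cdots e_11$ show that $\mathcal H^0(Q)\neq0$. Now let $W\subset Z$ and $\alpha\in\check H_c^{n-m}(W_n)$. The compact pair $(\overline{W_n},\overline{W_n}\setminus W_n)$ is the inverse limit of its projections to the cubes $[0,1]^K$. Thus $\alpha$ is pulled back from one such projection, with $K>n$ and $K>s$. Then $e_K\cdots e_{n+1}\alpha$ is pulled back from a class of degree $K-m$ on a compact pair in a cube of dimension $K-s$. It vanishes if $m<s$.

(ii) Use the exact sequence $\mathcal H^m(W\setminus C)\to\mathcal H^m(W)\to\mathcal H^m(W\cap C)$, and then induction.

(iii) Let $m=c(Z)$ and choose $0\ne\alpha\in\mathcal H^m(W)$ with $W\subset Z$. Suppose that every fibre has codimension greater than $m+1$. The first term of the Mayer–Vietoris sequence
$$\mathcal H^{m+1}(W\cap\{f=b\})\to\mathcal H^m(W)\to\mathcal H^m(W\cap\{f\le b\})\oplus\mathcal H^m(W\cap\{f\ge b\})$$
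vanishes, so $\alpha$ is nonzero on one of the two halves. Repeated bisection gives closed intervals, shrinking to a point, over each of which $\alpha$ is nonzero. By continuity $\alpha$ is nonzero over that point, a contradiction.

(iv) For every large $n$, a given nonzero element of $\mathcal H^m(W)$ is represented on $W_n$. The representative is extended by zero from an open set with compact closure in $W_n$. Apply (E) to that closure.

(v) The generator of $\check H_c^1((0,1))$ is extended by zero from any open subinterval. Hence, for a class $\alpha$ on a set $W$, the class $e_n\cdots e_{n_0+1}\alpha$ is extended by zero from
$$W\cap\{p_k\in\operatorname{int}J_k\text{ for }n_0<k\le n\}.$$
For the first assertion take $\alpha=1$ on $F$ and apply (E). For the second let $\alpha$ represent, at level $n_0$, a nonzero element of $\mathcal H^{c(Z)}$ of a subset of $Z$. ∎

A *type* $\tau$ consists of integers $1\le s<n$ and, for each $s<k\le n$, two disjoint nondegenerate closed intervals $I_k,I'_k\subset[0,1]$ with rational endpoints. There are countably many types. A map $f:Q\to\mathbb R^N$ *has type $\tau$* if some fibre $Z$ of $(f,p_1,\ldots,p_s)$ is such that both
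$$F=Z\cap\{p_k\in I_k,\ s<k\le n\},\qquad F'=Z\cap\{p_k\in I'_k,\ s<k\le n\}\tag{1}$$
are $n$-essential.

**Lemma 2.** *Every continuous $f:Q\to\mathbb R^N$ has some type.*

*Proof.* Among all $s\ge1$ and all fibres $Z$ of $(f,p_1,\ldots,p_s)$, choose a pair minimizing $c(Z)-s$. The minimum is nonnegative and finite by Lemma 1(i) and (iii). Write $m=c(Z)$. We claim that
$$c(Z\cap\{p_k=b\})>m\qquad\text{for all }k>s\text{ and }b\in[0,1].\tag{2}$$
Otherwise, apply Lemma 1(iii) to this set with $p_{s+1},\ldots,p_{k-1}$ in turn. This gives a fibre of $(f,p_1,\ldots,p_k)$ of codimension at most $m+k-1-s$, contrary to minimality.

Choose $n_0>s$ as in Lemma 1(v). There is a point $q\in Z$ with $q_k=0$ for all $k>n_0$ whose neighbourhoods in $Z$ all have codimension $m$. If not, finitely many relatively open sets of larger codimension cover the compact set $Z\cap\{p_k=0\text{ for all }k>n_0\}$. For large $j$ they also cover $Z\cap\{p_k\le1/j,\ n_0<k\le j\}$, contradicting Lemma 1(ii) and (v).

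Remove from $Z$ the hyperplanes $\{p_k=q_k\}$ for $s<k\le n_0$. By (2) and Lemma 1(ii), the remainder has codimension $m$. So does one of its finitely many pieces on which the signs of these $p_k-q_k$ are fixed. By Lemma 1(iv), for some $n_1>n_0$ that piece contains a compact $n_1$-essential set $E'\subset Z_{n_1}$.

For $n_0<k\le n_1$ we have $p_k>0=q_k$ on $E'$. Thus, for every $s<k\le n_1$, the compact set $p_k(E')$ lies strictly on one side of $q_k$. For these $k$ choose disjoint rational intervals $I_k,I'_k$ such that $I_k$ is a neighbourhood of $q_k$ in $[0,1]$ and $I'_k\supset p_k(E')$.

The set $Z\cap\{p_k\in I_k,\ s<k\le n_1\}$ has codimension $m$. For some $n>n_1$ it therefore contains a compact $n$-essential set $E\subset Z_n$. Choose a rational $\eta\in(0,\frac12)$ with $p_k\ge2\eta$ on $E$ for all $k\le n$. For $n_1<k\le n$ put $I_k=[2\eta,1]$ and $I'_k=[0,\eta]$. In (1), $F$ contains $E$. Also $F'$ contains $E'\cap\{p_k\le\eta,\ n_1<k\le n\}$, which is $n$-essential by Lemma 1(v). ∎

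### Proofs for dimension at least two

An *arc* is a smooth embedding of $[0,1]$ in $M$. We use the following standard consequences of the disc and isotopy extension theorems for connected manifolds of dimension at least two [15, Ch. 8].

- Compactly supported diffeomorphisms act transitively on ordered tuples of distinct points of a given length.
- The complement of finitely many disjoint arcs is connected and dense, and any two disjoint arcs are subarcs of the interior of one arc.
- Finitely many disjoint arcs $\gamma_k$ have disjoint charts $\psi_k:\mathbb R\times\mathbb R^{\dim M-1}\to M$ with $\psi_k(t,0)=\gamma_k(t)$ for $t\in[0,1]$.

A sequence $\Gamma=(\gamma_k)$ of pairwise disjoint arcs defines a map $\Gamma:Q\to M^{\mathbb N}$ by $\Gamma(p)=(\gamma_k(p_k))_k$.

**Lemma 3.** *For every continuous $H:M^{\mathbb N}\to\mathbb R^N$ there are a type $\tau$, with integers $s<n$, and disjoint arcs $\gamma_1,\ldots,\gamma_n$ such that $H\circ\Gamma$ has type $\tau$ for every sequence $\Gamma$ of disjoint arcs beginning with them.*

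*Proof.* Give the set of sequences of disjoint arcs the metric $2^{-k}$, where $k$ is the first index at which two sequences differ. This space is nonempty and complete.

The set of $\Gamma$ for which $H\circ\Gamma$ has a given type is closed. To see this, let $\Gamma^j\to\Gamma$, with all $H\circ\Gamma^j$ of that type. Then $H\circ\Gamma^j\to H\circ\Gamma$ uniformly, because $p^j\to p$ implies $\Gamma^j(p^j)\to\Gamma(p)$. Pass to a subsequence along which the values defining the fibres in (1) converge, and use the limiting value to define $F,F'$ for $\Gamma$. Every closed neighbourhood of $F$ contains the corresponding set $F^j$ for large $j$, so it is $n$-essential. By continuity of cohomology, $F$ is $n$-essential. The same holds for $F'$.

By Lemma 2, countably many of these closed sets cover the space. By Baire's theorem, one of them contains all sequences with a given initial segment $\gamma_1,\ldots,\gamma_{n'}$, and we may take $n'\ge n$. Extend the type by $I_k=[0,\frac13]$ and $I'_k=[\frac23,1]$ for $n<k\le n'$, using Lemma 1(v). ∎

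*Proof of the Proposition.* Take $\tau$ and $\gamma_1,\ldots,\gamma_n$ from Lemma 3, and fix a metric on $M$. Put $I_k=[0,1]$ for $k\le s$, and let
$$\Theta=\prod_{k\le n}I_k\times\prod_{s<k\le n}I'_k,$$
with coordinates $\theta_k,\theta'_k$.

We first construct a family of diffeomorphisms. The $2n-s$ subarcs $\gamma_k(I_k)$ and $\gamma_k(I'_k)$ are disjoint. Choose a compactly supported diffeomorphism $\phi_*$ sending each of the $2n-s$ given points $w_k,w'_k$ to the initial point of its subarc. For each subarc choose a vector field $\chi\,\partial_t$ in the chart $\psi_k$, where $\chi=1$ on the subarc. Take the supports to be compact and disjoint. Following $\phi_*$ by the flows of these fields, for the appropriate times, gives a continuous family $(\phi_\theta)_{\theta\in\Theta}$ with
$$\phi_\theta(w_k)=\gamma_k(\theta_k)\quad(k\le n),\qquad\phi_\theta(w'_k)=\gamma_k(\theta'_k)\quad(s<k\le n).\tag{3}$$
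For every $z\in M$, the map $\theta\mapsto\phi_\theta(z)$ is either constant or of the form $\psi_k(t(\theta),y)$ with $k$ and $y$ fixed.

Fix $K>n$, and consider these maps for $z=w_k$ and $z=w'_k$, where $n<k\le K$. They can be uniformly approximated by continuous maps into $2(K-n)$ arcs that are disjoint from each other and from $\gamma_1,\ldots,\gamma_n$. For the nonconstant maps, perturb the values $y$ to be distinct and nonzero. For the constant ones, then choose short nearby arcs avoiding all earlier arcs.

For $k=n+1,\ldots,K$ in turn, join the two arcs of index $k$ into one arc $\gamma_k$ in the connected complement of all the other arcs. We obtain continuous functions $b_k,b'_k:\Theta\to(0,1)$ with
$$\operatorname{dist}\big(\gamma_k(b_k(\theta)),\phi_\theta(w_k)\big)<\tfrac1K,\qquad\operatorname{dist}\big(\gamma_k(b'_k(\theta)),\phi_\theta(w'_k)\big)<\tfrac1K.\tag{4}$$
Continue $\gamma_1,\ldots,\gamma_K$ to a sequence $\Gamma^K$ of disjoint arcs. Let $F,F'$ be the $n$-essential sets (1) for $H\circ\Gamma^K$.

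The first $n$ coordinates of $p$ and $p'$ assign to each $(p,p')\in F\times F'$ a point $\theta\in\Theta$. Define two maps from $F\times F'$ to $C=[0,1]^{2(K-n)}$ by
$$\pi=(p_k,p'_k)_{n<k\le K},\qquad b=(b_k(\theta),b'_k(\theta))_{n<k\le K}.$$
They agree somewhere. Otherwise, pushing $\pi$ along rays from the interior point $b$ would deform it into $\partial C$ while fixing it on $\pi^{-1}(\partial C)$. This is impossible, since $\pi$ pulls the top class of $(C,\partial C)$ back to $\xi_{n,K}(F)\times\xi_{n,K}(F')$, which is nonzero by the Künneth formula.

Let $(p^K,p'^K)$ be a point where they agree, with parameter $\theta^K$. Since $F$ and $F'$ lie in one fibre, $p^K$ and $p'^K$ have the same first $s$ coordinates, and
$$H(\Gamma^K(p^K))=H(\Gamma^K(p'^K)).$$
Take a subsequence with $\theta^K\to\theta$. By (3) and (4), the two arguments converge coordinatewise to $\phi_\theta\mathbf w$ and $\phi_\theta\mathbf w'$. Continuity of $H$ finishes the proof. ∎

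*Proof of Theorem 1(a).* Take $s,n$ from the Proposition and put $L_H=2n$. Suppose that $z$ has distinct preimages $y,y'$ and that its orbit has more than $2n$ points. Put $w_k=w'_k=T^{s-k}z$ for $k\le s$, and put $w_{s+1}=y$ and $w'_{s+1}=y'$. By surjectivity these extend to histories, which merge at $s$.

Suppose that entries with indices $j<k\le n$, taken from either history, coincide. Applying $T^{k-1}$ gives $T^{k-j}w_1=w_1$. The orbit of $z$ then has at most $(s-1)+(n-1)<2n$ points, a contradiction. So the Proposition applies, and $\phi\mathbf w,\phi\mathbf w'$ are the required histories of $T_\phi$. ∎

*Proof of Theorem 1(b).* We may assume that $L$ is a positive integer and that $M\subset\mathbb R^D$ has diameter at most 1. Put $P=L!$ and
$$\beta(\mathbf u)=\sum_{k\ge1}2^{-k}|u_k-u_{k+P}|\le1.$$
When $\beta>0$, let $t=-\log_2\beta$ and define, for $i=0,1$,
$$R_i(\mathbf u)=\beta\sum_{j\ge0,\ j\equiv i\ (\mathrm{mod}\ 2)}\max\{0,1-|t-j|\}\;u_{j+L+P+1}.$$
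Put $R_i=0$ when $\beta=0$. Then $H=(u_1,\beta,R_0,R_1)$ is continuous.

Suppose that $H$ identifies distinct histories of a map with $L(T)\le L$. They merge at some $s$. If $\beta=0$, both are $P$-periodic, so they agree at every index $1+mP$, which is impossible.

Suppose that $\beta>0$. The point $u_s$ has two preimages, so $T^Lu_s$ is fixed by $T^P$. Hence $u_k=u_{k+P}$ for $k\le s-L-P$, and therefore $t\ge s-L-P$. The integer $j=\lceil t\rceil$ is the only one of its parity with $|t-j|<1$. Equality of the corresponding $R_i$ gives $u_{j+L+P+1}=u'_{j+L+P+1}$. This index exceeds $s$, a contradiction. ∎

*Proof of the Corollary.* Embed $X$ in a Euclidean space and apply Theorem 1(a) to $h$. We obtain distinct histories $\mathbf u,\mathbf u'$ of $T_\phi$ with the same first entry and the same state. All their future inputs agree, and hence so do all their future states. Thus $H_m$ identifies $\hat T_\phi^{m-1}\mathbf u$ and $\hat T_\phi^{m-1}\mathbf u'$.

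If $G_{T_\phi}$ were injective, the case $m=2$ would give $H_2(r^j\mathbf u)=H_2(r^j\mathbf u')$ for all $j\ge0$. SI-invertibility would then give $\mathbf u=\mathbf u'$. So $G_{T_\phi}$ is not injective. It is a continuous surjection, being a factor of $\hat T_\phi$ under a map of compact metric spaces. Its Koopman operator is therefore a non-surjective isometry, and such an operator has the closed unit disc as its spectrum. The Koopman operator of the homeomorphism $\hat T_\phi$ is an invertible isometry, so its spectrum lies in the unit circle. ∎

### Proof for interval maps

Fix $\ell$ and put $\nu=(2\ell+1)(2\ell+2)$. For a map with at most $\ell$ branches, let $o(x)=+1$ on increasing branches and $o(x)=-1$ on decreasing ones. A branch containing at most one point of $A$ is counted as increasing.

**Lemma 4.** *For $k\ge2$ there are constants $\kappa_k>0$ and vectors $v_k=v_k(x_1,\ldots,x_{k-1})\in\mathbb R^\nu$, defined for distinct arguments and depending only on their relative order, with the following property. Let $\mathbf x$ be a history of a map with at most $\ell$ branches, with $x_1,\ldots,x_{t-1}$ distinct. Let the signs $\sigma_2,\ldots,\sigma_t$ satisfy $\sigma_k=o(x_k)\sigma_{k-1}$ for all but at most $\ell$ indices $3\le k\le t$. Then some $\lambda\in\mathbb R^\nu$ with $|\lambda|\le1$ satisfies*
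$$\sigma_k\langle\lambda,v_k\rangle\ge\kappa_k\qquad(2\le k\le t).$$

*Proof.* We assign labels to indices in stages. At stage $k$, sort the points $(x_j,x_{j-1})$, for $2\le j<k$, by their first coordinate. Suppose that the point of an unlabelled index $j$ has a neighbour on each side and that the three second coordinates are monotone. Give $j$ the permanent label $l_j=+1$ if they increase and $l_j=-1$ if they decrease. The labels given by stage $k$ depend only on the order of $x_1,\ldots,x_{k-1}$.

For a history as in the statement, these points lie on the graph of the map. This has two consequences.

- A point still unlabelled after a stage is the leftmost or rightmost of the current points in its branch. So there are at most $2\ell$ such points.
- If $l_j\ne o(x_j)$, then neither neighbour was in the same branch when the label was given. Thus $j$ is the least index $\ge2$ for which $x_j$ lies in that branch. So at most $\ell$ labels are wrong.

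Let $V_k$ be the space of real vectors $(z_2,\ldots,z_{k-1})$ satisfying $z_j=l_jz_{j-1}$ for every $j\ge3$ labelled by stage $k$. For such a history, $\dim V_k\le2\ell+1$. Recursively, for each ordering, choose a unit vector $y_k\in\mathbb R^{2\ell+2}$ orthogonal to
$$\Big\{\sum_{2\le j<k}4^{-j}z_jy_j:\ z\in V_k\Big\}.$$
For orderings where this is impossible, choose any unit vector. Put $v_k=y_k\otimes(1,k,\ldots,k^{2\ell})$.

Given $\sigma$, define signs $z_2,\ldots,z_t$ as follows. Put $z_2=\sigma_2$. For $j\ge3$, put $z_j/z_{j-1}=l_j$ if $j$ is labelled by stage $t$, and $z_j/z_{j-1}=\sigma_j/\sigma_{j-1}$ otherwise. Then $(z_2,\ldots,z_{k-1})\in V_k$ for all $k\le t$. The vector $\Lambda=\sum_{j=2}^t4^{-j}z_jy_j$ has norm at most 1, and orthogonality gives
$$z_k\langle\Lambda,y_k\rangle\ge4^{-k}-\sum_{j>k}4^{-j}=\tfrac23\,4^{-k}.$$

The sequence $\sigma_jz_j$ starts at $+1$ and changes sign at most $2\ell$ times. Let $\Pi(x)$ be the product of the factors $1-x/(j-\frac12)$ over those $j$ for which it changes sign between $j-1$ and $j$. Then $\Pi(k)$ has sign $\sigma_kz_k$ and $|\Pi(k)|\ge(2k+1)^{-2\ell}$. The coefficient vector $\vec\Pi\in\mathbb R^{2\ell+1}$ has norm at most $4^\ell$. The lemma follows with
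$$\lambda=4^{-\ell}\Lambda\otimes\vec\Pi,\qquad\kappa_k=\tfrac23\,4^{-\ell-k}(2k+1)^{-2\ell}.\qquad∎$$

The vectors $v_k$ jump when two entries cross, so we multiply them by weights that vanish there. For $\mathbf u\in[0,1]^{\mathbb N}$ put $\rho_1=1$ and $\rho_i=\min_{i'<i}|u_i-u_{i'}|$ for $i\ge2$. Let $C_k=6k2^k\max|v_k|$. Choose $\epsilon_k>0$, for $k\ge2$, decreasing so quickly that
$$\sum_{k>i}\epsilon_kC_k\le\tfrac12\epsilon_i\kappa_i\qquad(i\ge2).\tag{5}$$
For a starting index $j\ge1$, write $x_k=u_{j+k-1}$ and define
$$\delta_k=\min\big(\{1\}\cup\{\rho_i:j<i<j+k-1\}\big),\qquad a_k=\delta_k^k\,x_k\,v_k(x_1,\ldots,x_{k-1}),\qquad S_j(\mathbf u)=\sum_{k\ge2}\epsilon_ka_k.$$
Here $a_k=0$ when $\delta_k=0$. The points $x_1,\ldots,x_{k-1}$ are at least $\delta_k$ apart, so each $a_k$ is continuous. The functions $S_j$ are continuous and bounded uniformly in $j$. If $\rho_i=0$ for some $i>j$, then $S_j(\mathbf u)$ is determined by $u_1,\ldots,u_i$.

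**Lemma 5.** *Let $\mathbf u,\mathbf u'$ be histories of a map with at most $\ell$ branches that merge at $s\ge j$. If $\rho_i(\mathbf u)>0$ for $j<i\le s$, then $S_j(\mathbf u)\ne S_j(\mathbf u')$.*

*Proof.* Primes refer to $\mathbf u'$. Put
$$\Delta_k=x'_k-x_k,\qquad D_k=\max_{i\le k}|\Delta_i|,\qquad\mu_k=\delta_k^k|\Delta_k|.$$
We have $\Delta_k\neq0$ exactly when $k\ge k_0:=s-j+2$. The hypothesis gives $\delta_{k_0}>0$, so $\mu_{k_0}>0$. Also $|\delta'_k-\delta_k|\le2D_{k-1}$.

Since $D_k$ is nondecreasing and $\delta_k$ is nonincreasing, the indices with $4D_{k-1}<\delta_k$ form a range $2\le k\le t$, where $k_0\le t\le\infty$. In this range the first $k-1$ entries of $\mathbf x$ and $\mathbf x'$ have the same order, so $v'_k=v_k$. Moreover $0<\delta'_k\le2\delta_k$.

The closed intervals with endpoints $x_k,x'_k$, for $k<t$, are pairwise disjoint. At most $\ell-1$ of them contain a boundary between branches. Allowing also for $k=t$, the points $x_k,x'_k$ lie in different branches for at most $\ell$ indices $k\le t$. For all other $k$ with $k_0<k\le t$,
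$$\operatorname{sign}\Delta_k=o(x_k)\operatorname{sign}\Delta_{k-1}.$$
Put $\sigma_k=\operatorname{sign}\Delta_k$ for $k\ge k_0$, and extend to smaller indices by $\sigma_{k-1}=o(x_k)\sigma_k$. Lemma 4 gives a vector $\lambda$ with $|\lambda|\le1$ and
$$\langle\lambda,\delta_k^k\Delta_kv_k\rangle\ge\kappa_k\mu_k\qquad(2\le k\le t).\tag{6}$$
If $t=\infty$, take a limit point of the vectors given for finite ranges.

We next bound the remaining terms, using $\delta_k^{m}\le\delta_i^i$ whenever $2\le i\le\min\{k,m\}$. For $k\le t$, the mean value theorem gives
$$|a'_k-a_k-\delta_k^k\Delta_kv_k|\le|(\delta'_k)^k-\delta_k^k|\,|v_k|\le C_k\delta_k^{k-1}D_{k-1}\le C_k\sum_{2\le i<k}\mu_i.$$
If $t$ is finite, then $\delta_{t+1}\le4D_t$. So for $k>t$ both $\delta_k$ and $\delta'_k$ are at most $\min\{6D_t,2\delta_t\}$, and
$$|a'_k|+|a_k|\le C_k\delta_t^{k-1}D_t\le C_k\sum_{2\le i\le t}\mu_i.$$
Combining these bounds with (5) and (6), we obtain
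$$\langle\lambda,S_j(\mathbf u')-S_j(\mathbf u)\rangle\ge\sum_{2\le i\le t}\mu_i\Big(\epsilon_i\kappa_i-\sum_{k>i}\epsilon_kC_k\Big)\ge\tfrac12\epsilon_{k_0}\kappa_{k_0}\mu_{k_0}>0.\qquad∎$$

*Proof of Theorem 2.* The function $S_1$ distinguishes merging histories whose common entries are distinct. For the other pairs we restart the series after the last repeated entry.

In a history, a repeated entry is periodic, and so are all more recent entries. Hence $\{i:\rho_i=0\}$ is either empty or equal to $\{i:P<i\le J\}$, where $P$ is the least period of $u_1$ and $P<J\le\infty$.

For $j\ge2$, let $O_j$ be the set of sequences for which there are integers $1\le b<i\le j$ such that

- $\rho_k>0$ for $k\le b$ and for $i\le k\le j$;
- $\rho_i>2^{-j}$;
- $\rho_k<2^{2-j}$ for $b<k<j$.

This is an open condition on $u_1,\ldots,u_j$. Choose a continuous function $\omega_j(u_1,\ldots,u_j)\in[0,1]$ that is positive exactly on $O_j$.

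Consider a history with repeated entries, and let $j>P$. The first condition forces $b\le P$ and $J<i\le j$. In particular, if $J=\infty$, then $\omega_j=0$ for all $j>P$. If $J<\infty$, put $m_j=\max_{J<k\le j}\rho_k$, with $m_J=0$. For $j>P$ we then have
$$\omega_j>0\iff j>J,\quad m_j>2^{-j}\quad\text{and}\quad m_{j-1}<2^{2-j},$$
where the reverse implication follows by taking $b=P$. There is a least $j_0>J$ with $m_{j_0}>2^{-j_0}$, because $m_j\ge\rho_{J+1}>0$ for $j>J$. This index satisfies all three conditions. No $j\ge j_0+2$ does, since then $m_{j-1}>2^{-j_0}\ge2^{2-j}$. Thus, when $J<\infty$, the indices $j>P$ with $\omega_j>0$ are one integer or two consecutive integers, all greater than $J$.

For $i=0,1$ define
$$B_i(\mathbf u)=\sum_{j\ge2,\ j\equiv i\ (\mathrm{mod}\ 2)}2^{-j}\omega_j\,\big(1,\ 1/j,\ u_j,\ S_j(\mathbf u)\big).$$
The map $H=(u_1,S_1,B_0,B_1)$ is continuous and has $3\nu+7=12\ell^2+18\ell+13$ components.

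Suppose that $H$ identifies distinct histories $\mathbf u,\mathbf u'$ of a map with at most $\ell$ branches. They merge at some $s$. By Lemma 5 with $j=1$, there is a repetition among $u_1,\ldots,u_s$. So the two histories have the same $P$, with $P+1\le s$. The terms of $B_i$ with $j\le P$ are determined by $u_1,\ldots,u_{P+1}$, and they cancel when we compare the two histories.

If $J=J'=\infty$, both histories are $P$-periodic and hence equal. We may therefore assume that $J<\infty$, and choose $j>J$ with $\omega_j(\mathbf u)>0$. In the sum $B_i$ of that parity, each history has at most one nonzero term left. The first component shows that $\mathbf u'$ has such a term with the same weight, and the second shows that its index is also $j$. The third gives $u_j=u'_j$, so $j\le s$. The last gives $S_j(\mathbf u)=S_j(\mathbf u')$. Since $\rho_i(\mathbf u)>0$ for every $i>j$, this contradicts Lemma 5. ∎
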